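# Unscented Kalman Inversion for Nonlinear Over-Determined Problems: Convergence and Sharp Posterior Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Huang [1] proposed an unscented Kalman inversion (UKI) with adaptive evolution covariance as a Gaussian approximation to the posterior. Their nonlinear theory treats bijective forward maps and the stationary points of a linearized algorithm. We prove that the derivative-free iteration itself converges exponentially, for nonlinear problems that may be over-determined and misspecified. Let $\varepsilon$ measure the nonlinearity across one posterior standard deviation, and let $d$ be the effective dimension. If $\varepsilon^2d$ is below a constant, the standardized error of the mean is $\mathcal O(\varepsilon d)$. The relative error of the covariance is an explicit residual term plus $\mathcal O(\varepsilon^2d)$. For a smooth bijection with noise level $\sigma$, the absolute errors are $\mathcal O(\sigma^2)$ and $\mathcal O(\sigma^4)$. These rates are attained. With $N$ parameters and an uninformative prior, no method using at most $N^2/4$ forward evaluations improves the worst-case covariance error by more than a constant factor. We also give two global convergence theorems.

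## 1. Introduction

In many calibration problems the forward model is an expensive code that supplies no derivatives, and the unknown parameters are needed together with their uncertainty. We seek $\theta\in\mathbb R^N$ from data $y\in\mathbb R^{N_y}$, where

$$y=\mathcal G(\theta)+\eta,\qquad \eta\sim\mathcal N(0,\Sigma_\eta).$$

For the uninformative (improper uniform) prior and for a Gaussian prior $\mathcal N(r_0,\Sigma_0)$, respectively, define the residual

$$\mathcal R(\theta)=\Sigma_\eta^{-1/2}(\mathcal G(\theta)-y),\qquad 
\mathcal R(\theta)=\begin{bmatrix}\Sigma_\eta^{-1/2}(\mathcal G(\theta)-y)\\ \Sigma_0^{-1/2}(\theta-r_0)\end{bmatrix}.$$

The optimization problem is to minimize $|\mathcal R|^2$. The Bayesian problem is to approximate the density $\pi\propto e^{-|\mathcal R|^2/2}$, in particular its mean $m_{\rm post}$ and covariance $C_{\rm post}$.

Kalman inversion addresses both problems by filtering an artificial random walk for $\theta$, with the same data observed at every step. The UKI produces Gaussians $\mathcal N(m_n,C_n)$ at a cost of $2N+1$ forward evaluations per step. We study whether they converge when $\mathcal G$ is nonlinear, and how far the limit is from $\pi$.

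### 1.1. Literature Review

The UKI was developed as an optimizer in [2]. Huang and Huang [1] took the covariance of the random walk to be $C_n$ and proved convergence to the posterior for linear well-posed problems. Their nonlinear result [1, Section 3.2] assumes that $\mathcal G$ is a bijection and has two parts. The first compares the posterior moments with those of $\mathcal G^{-1}(y-\eta)$. The second identifies the nonsingular stationary points of the extended Kalman inversion, which uses exact derivatives. The conclusion for the UKI is drawn by analogy, convergence is not proved, and the over-determined case is left open.

Huang, Huang, Reich and Stuart [3] added Gaussian priors and a step size, with a convergence theorem for linear problems; see [4] for a survey. For nonlinear problems, Kalman updates do not in general reproduce the posterior [5]. Chada and Tong [6] prove convergence of an ensemble Kalman optimizer by comparing it with the Gauss–Newton method. We also use such a comparison, in the statistical linearization form of [7, 8]. The role of residual curvature in Gauss–Newton convergence is classical [9].

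The accuracy of the Laplace approximation is much better understood [10, 11]. In our notation, Katsevich [14] obtains the sharp total variation rate $\varepsilon N$ and a covariance error $\mathcal O(\varepsilon^2N^2)$ when $\varepsilon N$ is small. Katsevich and Katsevich [15] approach the threshold $\varepsilon^2N\ll1$ through expansions with remainder $N^{L+1}\varepsilon^{2L}$, under smoothness of order $2L+2$ and logarithmic growth. Our use of a weight matrix and an effective dimension follows [12, 13]. These approximations are built from exact derivatives at the exact mode. We know of no published result that gives comparable posterior error bounds for the nonlinear UKI.

### 1.2. Our Contributions

- We prove exponential convergence and posterior error bounds for the UKI, with no restriction on $N_y$ and with model error allowed. The only dimension condition is $\varepsilon^2d\le c$, and the rates are sharp.
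- We identify the leading covariance error. As $\varepsilon^2d\to0$, the UKI covariance is asymptotically correct if and only if the residual curvature tends to zero.
- We prove convergence from distant initial means when the step is small. At small noise, this covers every initial mean for any smooth diffeomorphism with mild growth. For moderately nonlinear maps, the algorithm of [1] converges from every initial mean and covariance.
- We prove that the UKI covariance is minimax optimal among adaptive randomized methods with up to $N^2/4$ forward evaluations.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 works out examples. The proofs are in the appendices.

## 2. The Algorithm

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### 2.1. Unscented Kalman Inversion

Fix a step $h\in(0,1)$ and put $\gamma=\min\{2,\sqrt N\}$. One iteration $(m,C)\mapsto(m_+,C_+)$ consists of three parts.

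- Prediction step: set $\widehat C=C/(1-h)$. Let $L$ be its lower Cholesky factor, with columns $l_j$.
- Sigma points: compute $\Delta_j^\pm=\mathcal R(m\pm\gamma l_j)-\mathcal R(m)$ for $1\le j\le N$.
- Analysis step:

$$\begin{aligned}
C^{\theta p}&=\frac1{2\gamma^2}\sum_{j,\pm}(\pm\gamma l_j)(\Delta_j^\pm)^T,&
C^{pp}&=\frac1{2\gamma^2}\sum_{j,\pm}\Delta_j^\pm(\Delta_j^\pm)^T+h^{-1}I,\\
m_+&=m-C^{\theta p}(C^{pp})^{-1}\mathcal R(m),&
C_+&=\widehat C-C^{\theta p}(C^{pp})^{-1}(C^{\theta p})^T.
\end{aligned}\tag{2.1}$$

For $h=1/2$ and the uninformative prior, this is exactly the algorithm of [1], written with whitened data. The general step and the Gaussian prior follow [3].

### 2.2. Normalized Coordinates

Let $\theta_*$ be a global minimizer of $|\mathcal R|$ at which $D\mathcal R$ is injective. Let $L_*$ be the lower Cholesky factor of $C_*=(D\mathcal R(\theta_*)^TD\mathcal R(\theta_*))^{-1}$. Put

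$$\theta=\theta_*+L_*x,\qquad g(x)=\mathcal R(\theta),\qquad V(x)=\tfrac12|g(x)|^2-\tfrac12|g(0)|^2.$$

A product of lower Cholesky factors is again such a factor, so (2.1) commutes with this change of variables. **Means and covariances are expressed in the variable $x$ unless stated otherwise.** Errors are therefore relative to the spread of the posterior.

Let $f$ be the data block of $g$, padded with zeros when there is a prior block. Then $g-f$ is affine. The matrix $A=Dg(0)$ satisfies $A^TA=I$ and $A^Tg(0)=0$. Moreover,

$$H:=D^2V(0)=I+S,\qquad S:=\sum_i f_i(0)\,D^2f_i(0).$$

We call $S$ the *residual curvature*. It vanishes when the data are fitted exactly, as in the bijective setting of [1].

### 2.3. Information Form

Apply (2.1) to $g$. Let $Y$ and $Z$ have columns $(\Delta_j^+-\Delta_j^-)/(2\gamma)$ and $(\Delta_j^++\Delta_j^-)/(2\gamma)$. Then $C^{\theta p}=LY^T$ and $C^{pp}=YY^T+ZZ^T+h^{-1}I$. Define

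$$P=C^{-1},\qquad J=YL^{-1},\qquad E=J-Dg(m),\qquad \Pi=I-(I+hZZ^T)^{-1}.$$

The prior rows of $E$ and $Z$ vanish. The Woodbury formula therefore gives

$$\begin{aligned}
P_+&=(1-h)P+h(I+F),& F&=J^T(I-\Pi)J-I,\\
m_+&=m-hP_+^{-1}\big(\nabla V(m)+e\big),& e&=E^Tf(m)-J^T\Pi f(m).
\end{aligned}\tag{2.2}$$

Completing the square shows that, for every gain matrix $T$,

$$C_+\preceq(L-TY)(L-TY)^T+T(h^{-1}I+ZZ^T)T^T.\tag{2.3}$$

## 3. Theoretical Insights

### 3.1. The Nonlinear Setting

Let $Q$ be a symmetric matrix with $0\preceq Q\preceq I$. For a multilinear map $T$, let $\|T\|_Q$ be the least constant such that $|T[u_1,\dots,u_k]|\le\|T\|_Q\prod_i|Qu_i|$.

**Assumption 3.1.** There are $\varepsilon>0$, $\beta\in(0,1/2]$ and such a matrix $Q$ with the following properties.

1. We have $|f(0)|\le1/(\beta\varepsilon)$ and $\|Df(0)\|_Q\le1$. On $\Omega=\{|Qx|<1/\varepsilon\}$, the map $f$ is $C^4$ and
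$$\|D^kf(x)\|_Q\le\varepsilon^{k-1},\qquad k=2,3,4.\tag{3.1}$$
2. The function $V$ is measurable and, for all $x$,
$$V(x)\ge\tfrac12\big(|x|^2-|Qx|^2\big)+\frac{\beta}{2\varepsilon^2}\log\big(1+\varepsilon^2|Qx|^2\big).\tag{3.2}$$

The *effective dimension* is $d=\max\{1,\operatorname{tr}Q^2\}\le N$. For the uninformative prior, $Q=I$ and $d=N$. With a Gaussian prior, $d$ can stay bounded as $N\to\infty$ (Section 4.3). For a fixed problem, $\varepsilon$ is proportional to the noise level, and the bound on $f(0)$ allows a model error of order one (Section 3.3).

Neither convexity of $V$ nor injectivity of $\mathcal G$ is required. The assumption implies

$$\beta I\preceq I-(1-\beta)Q^2\preceq H\preceq I+\beta^{-1}Q^2,\qquad \|S\|\le\varepsilon|f(0)|.\tag{3.3}$$

**Theorem 3.2.** Let Assumption 3.1 hold, with $\beta\le h\le1-\beta$ and $h\|H\|\le2-\beta$. Put $q=1-\beta^2/2$. There are $c,K>0$, depending only on $\beta$, such that the following holds when $\varepsilon^2d\le c$.

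The UKI has a stationary point $(m_\infty,C_\infty)$, to which it converges at the exponential rate $q$ from all initial data with

$$|m_0|\le c/\varepsilon,\qquad \beta I\preceq C_0\preceq\beta^{-1}I.$$

For $0\le n\le\infty$,

$$|m_n-m_{\rm post}|\le K\big(\varepsilon d+q^n/\varepsilon\big),\qquad 
\big\|C_n-C_{\rm post}-H^{-1}S\big\|\le K\big(\varepsilon^2d+q^n\big).\tag{3.4}$$

In addition, $\operatorname{TV}\big(\mathcal N(m_\infty,C_\infty),\pi\big)\le K(\varepsilon d+\|S\|_F)$.

*Proof.* See Appendix A. ∎

**Remark 3.3.** The terms containing $q^n$ are absorbed after $\mathcal O(\log(1/(\varepsilon^2d)))$ iterations. By (3.3), $\|H^{-1}S\|$ is comparable to $\|S\|$. Hence, as $\varepsilon^2d\to0$, we have $\|C_\infty-C_{\rm post}\|\to0$ if and only if $\|S\|\to0$. This equivalence holds even when $\varepsilon d\to\infty$.

### 3.2. Global Convergence

The limit can depend on the initial guess, even for a diffeomorphism of the line (Section 4.2). The next two theorems give conditions that rule this out.

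**Theorem 3.4.** Let Assumption 3.1 hold. Let $|g(m_0)|\le1/(\beta\varepsilon)$ and $\beta I\preceq C_0\preceq\beta^{-1}I$, and put $\mathcal S=\{V\le V(m_0)\}$. Assume that

1. $|\nabla V(x)|\ge\beta|x|$ on $\mathcal S$;
2. within distance $1/\varepsilon$ of $\mathcal S$, the map $f$ is $C^4$, (3.1) holds, and the $N$ singular values of $Dg$ lie in $[\beta,1/\beta]$.

There is $h_0>0$, depending only on $\beta$, such that for each $h\le h_0$ the conclusions of Theorem 3.2 hold for the iteration started at $(m_0,C_0)$, provided $\varepsilon^2d\le c$. The constants $c$, $K$ and $q<1$ now depend only on $\beta$ and $h$.

*Proof.* See Appendix B. ∎

**Theorem 3.5.** Let $h=1/2$. Suppose that $f$ is $C^4$ and satisfies (3.1) on all of $\mathbb R^N$, and that

$$\|Df(0)\|_Q\le1,\qquad \sup_x\|Df(x)-Df(0)\|_Q\le\tfrac16,\qquad |f(0)|\le\frac1{8\varepsilon}.$$

Then the hypotheses of Theorem 3.2 hold with $\beta=1/2$. If $\varepsilon^2d$ is below an absolute constant, the UKI converges exponentially to $(m_\infty,C_\infty)$ from **every** $m_0\in\mathbb R^N$ and **every** $C_0\succ0$.

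*Proof.* See Appendix C. ∎

For a linear map, $\varepsilon$ can be taken arbitrarily small. This recovers the convergence to the exact posterior proved in [1].

### 3.3. The Small Noise Limit

In this subsection, means and covariances refer to the original variable $\theta$. The prior is uninformative, $\Sigma_\eta=\sigma^2\Sigma$, and $C_0=\sigma^2\bar C_0$. The map $\mathcal G$, the data $y$, the matrices $\Sigma,\bar C_0\succ0$ and the step $h$ are fixed as $\sigma\to0$.

Put $\phi=\frac12|\Sigma^{-1/2}(\mathcal G-y)|^2$. We call the problem *well posed* if $\mathcal G$ is continuous, $\phi$ has a unique global minimizer $\theta_*$, $D\mathcal G(\theta_*)$ is injective, and $\liminf_{|\theta|\to\infty}\phi(\theta)/\log|\theta|>0$.

**Corollary 3.6.** Let the problem be well posed, with $\mathcal G$ of class $C^4$ near $\theta_*$ and $D^2\phi(\theta_*)\succ0$. The matrix $H$ does not depend on $\sigma$, and the following hold for small $\sigma$.

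1. If $h\|H\|<2$, the UKI converges exponentially from every $m_0$ in a neighborhood of $\theta_*$ independent of $\sigma$, and
$$m_\infty-m_{\rm post}=\mathcal O(\sigma^2),\qquad C_\infty-C_{\rm post}=C_*-\sigma^2D^2\phi(\theta_*)^{-1}+\mathcal O(\sigma^4).$$
If $y=\mathcal G(\theta_*)$, then $H=I$ and the covariance error is $\mathcal O(\sigma^4)$.
2. Suppose $\mathcal G$ is $C^4$ everywhere, and fix $m_0$. Suppose that on $\{\phi\le\phi(m_0)\}$ the derivative $D\mathcal G$ is injective and $\theta_*$ is the only critical point of $\phi$. Then the convergence and the estimates of item 1 hold from $m_0$ for each $h\le h_0$, with $h_0$ independent of $\sigma$. For a diffeomorphism, every $m_0$ qualifies.
3. If $h\|H\|>2$, stationary points with mean tending to $\theta_*$ and covariance comparable to $\sigma^2I$ are linearly unstable.
4. If $y=\mathcal G(\theta_*)$ is replaced by $y+\sigma\xi$ with $\xi$ bounded, the convergence in item 1 persists. The errors of the mean and covariance are $\mathcal O(\sigma^2)$ and $\mathcal O(\sigma^3)$.

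For the algorithm of [1], the stability threshold is thus $\|H\|=4$. When the data are fitted exactly, much less regularity suffices for consistency.

**Proposition 3.7.** Let the problem be well posed, with $y=\mathcal G(\theta_*)$ and $h=1/2$. Suppose $D\mathcal G$ is $\alpha$-Hölder near $\theta_*$, where $0<\alpha\le1$. For small $\sigma$ and $m_0$ in a fixed neighborhood of $\theta_*$, we have $m_n\to\theta_*$ exponentially, and

$$|\theta_*-m_{\rm post}|=\mathcal O(\sigma^{1+\alpha}),\qquad \limsup_{n\to\infty}\|C_n-C_{\rm post}\|=\mathcal O(\sigma^{2+\alpha}).$$

*Proof.* Both results are proved in Appendix D. ∎

**Remark 3.8.** The bound stated in [1] is $\mathcal O(\|\Sigma_\eta\|^{\alpha}\sqrt{\det\Sigma_\eta})$ for both moments, where $\alpha$ is a Hölder exponent of $|\det D\mathcal G^{-1}|$. Its constant contains the reciprocal of a lower bound on $\int e^{-|\mathcal R|^2/2}d\theta$. For a fixed diffeomorphism, this integral is of order $\sqrt{\det\Sigma_\eta}$. The determinant therefore cancels and leaves $\mathcal O(\sigma^{2\alpha})$. For $\alpha\le1$, this is no smaller than the covariance itself.

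We assume local regularity of the whole derivative, in place of global regularity of its determinant. In return, the relative errors vanish, and the bounds apply to the output of the algorithm.

### 3.4. Optimality

Let $\mathcal P(N,\varepsilon,s)$ be the class of problems with uninformative prior, $N_y=N+1$, $y=0$, $\Sigma_\eta=I$, $\theta_*=0$ and $C_*=I$ that satisfy Assumption 3.1 with $\beta=1/2$ and have $\|S\|\le s$.

**Theorem 3.9.** There are absolute constants $c,\delta,N_0>0$ with the following property. Let $N\ge N_0$, $\varepsilon^2N\le c$ and $0\le s\le1$. Consider any method, possibly adaptive and randomized, that makes at most $N^2/4$ exact evaluations of $\mathcal G$ and returns a matrix $\widetilde C$. For some problem in $\mathcal P(N,\varepsilon,s)$,

$$\mathbb P\big(\|\widetilde C-C_{\rm post}\|>\delta(s+\varepsilon^2N)\big)\ge3/4.$$

*Proof.* See Appendix E. ∎

By Theorem 3.2, the algorithm of [1] attains the error $\mathcal O(s+\varepsilon^2N)$ on this class with $\mathcal O(N\log(1/(\varepsilon^2N)))$ evaluations. Improving the order of this error requires a number of evaluations quadratic in $N$.

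## 4. Applications

The examples below are solved analytically, with $h=1/2$.

### 4.1. Quadratic High-Dimensional Model Problem

Write $\theta=(\theta_1,\theta')$ with $N\ge4$. Take the bijection $\mathcal G(\theta)=(\theta_1+|\theta'|^2/2,\ \theta')$, with $y=0$, $\Sigma_\eta=\varepsilon^2I$ and the uninformative prior. Then $g(x)=(x_1+\varepsilon|x'|^2/2,\ x')$. With $t=\varepsilon|g(x)|$,

$$1+\varepsilon^2|x|^2\le1+(t+t^2/2)^2\le e^{2t^2},$$

so Assumption 3.1 holds with $\beta=1/2$. Since $\det Dg=1$, the vector $g(x)$ is standard Gaussian under the posterior. Therefore

$$m_{\rm post}=-\tfrac12\varepsilon(N-1)e_1,\qquad C_{\rm post}=I+\tfrac12\varepsilon^2(N-1)e_1e_1^T.$$

Start the UKI at $(0,I)$. By induction, $m_n=0$ and $C_n$ differs from $I$ only in its first diagonal entry. Also $J=I$ and $ZZ^T=4\varepsilon^2(N-1)e_1e_1^T$ at every step. Hence

$$m_\infty=0,\qquad C_\infty=I+2\varepsilon^2(N-1)e_1e_1^T.$$

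Both rates in (3.4) are attained, as are the orders $\sigma^2$ and $\sigma^4$ in Corollary 3.6. These formulas hold for every $\varepsilon$, so here the covariance is consistent only if $\varepsilon^2N\to0$. The posterior also equals the law of $\mathcal G^{-1}(y-\eta)$, so the comparison in [1] detects neither error.

### 4.2. Nonlinear 1-Parameter Model Problems

Both problems use the variable $\theta$, the uninformative prior and $\Sigma_\eta=\sigma^2I$.

*Model error.* Let $\mathcal G(\theta)=(\theta,\theta^2/2)$ and $y=(0,-t)$ with $t>-1$. Then $\theta_*=0$ and $S=t$. For $t<3$, the UKI converges locally to a variance $\sigma^2+\mathcal O(\sigma^4)$, while the posterior variance is $\sigma^2/(1+t)+\mathcal O(\sigma^4)$. For $t>3$, the instability in Corollary 3.6 occurs.

*A cycle.* Let $\mathcal G$ be an odd smooth diffeomorphism with $\mathcal G(\theta)=\theta+3$ for $\theta\ge1/2$. Take $y=0$ and $\sigma<1/4$. The UKI maps $(m,C)=(\pm1,\sigma^2)$ to $(\mp1,\sigma^2)$. Thus bijectivity alone does not give global convergence, and Theorem 3.4 needs its restriction on the step.

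### 4.3. Smoothing Forward Map with a Gaussian Prior

Let $\mathcal G(\theta)=\Psi(B\theta)$, with $B$ linear and $\Sigma_\eta=\sigma^2I$. Suppose that, at all points,

$$|v|\le|D\Psi\,v|\le2|v|,\qquad \|D\Psi(z)-D\Psi(z')\|\le\tfrac16,\qquad \|D^k\Psi\|\le1\quad(k=2,3,4).$$

Suppose also that $|\mathcal G(\theta_*)-y|\le1/8$. Take $Q^2=Df(0)^TDf(0)$. Then $|BL_*u|\le\sigma|Qu|$, so the hypotheses of Theorem 3.5 hold with $\varepsilon=\sigma$.

If the singular values of $B\Sigma_0^{1/2}$ satisfy $b_i\le i^{-p}$ with $p>1/2$, then

$$\operatorname{tr}Q^2\le\sum_i\min\{1,4b_i^2/\sigma^2\}=\mathcal O(\sigma^{-1/p}).$$

Below a noise level depending only on $p$, the UKI therefore converges from all initial data. Its relative covariance error is $\mathcal O(|\mathcal G(\theta_*)-y|+\sigma^{2-1/p})$, uniformly in $N$.

## 5. Conclusion

We have proved convergence and sharp posterior error bounds for the nonlinear UKI, including the over-determined case left open in [1]. Its covariance is accurate when the residual curvature and $\varepsilon^2d$ are small, and it is minimax optimal among methods with at most $N^2/4$ evaluations. The bound for the mean is sharp for the UKI, but we do not claim its optimality among all methods. Outside the setting of Theorem 3.5, our results require an initial covariance comparable to $C_*$. It remains open how far this requirement can be relaxed.

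## Appendix A. Proof of Theorem 3.2

Put $\lambda=\varepsilon\sqrt d$, so that $\varepsilon\le\lambda$. The constants $K$ depend only on $\beta$ and may change from line to line. We always take $\lambda$ sufficiently small.

On $\Omega$ we have $\|Df\|_Q\le2$ and $|f|\le K/\varepsilon$. Since $V-|f|^2/2$ is a polynomial of degree at most two, the product rule gives

$$\|D^3V\|_Q\le K\varepsilon,\qquad \|D^4V\|_Q\le K\varepsilon^2\qquad\text{on }\Omega.\tag{A.1}$$

### A.1. Sigma-Point Errors

Write $z=(m,P)$, and measure increments by $\|\dot z\|_*=|\dot m|+\|\dot P\|_F$. Define the convex set

$$\mathcal D=\{|m|\le1/(2\varepsilon),\ \ \beta I/2\preceq P\preceq2I/\beta\}.$$

**Lemma A.1.** Under Assumption 3.1, with $h\le1-\beta$, the following bounds hold on $\mathcal D$:

$$|e|\le K\lambda^2/\varepsilon,\qquad \|I+F-Dg(m)^TDg(m)\|_F\le K\lambda^2,\tag{A.2}$$

$$\|F\|\le K(\varepsilon|m|+\lambda^2),\qquad \|F\|_F\le K(\lambda|m|+\lambda^2),\tag{A.3}$$

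$$|e(z)-e(z')|+\|F(z)-F(z')\|_F\le K\lambda\|z-z'\|_*.\tag{A.4}$$

*Proof.* On $\mathcal D$ we have $\|L\|,\|L^{-1}\|\le K$. Hence the sigma points lie in $\Omega$, and

$$|Ql_j|\le K,\qquad \sum_j|Ql_j|^2=\operatorname{tr}(Q\widehat CQ)\le Kd.\tag{A.5}$$

By Taylor's formula, the columns of $Z$ and of $EL=Y-Dg(m)L$ are

$$\begin{aligned}
Z_j&=\frac\gamma2\int_{-1}^1(1-|t|)\,D^2f(m+t\gamma l_j)[l_j,l_j]\,dt,\\
(EL)_j&=\frac{\gamma^2}4\int_{-1}^1(1-|t|)^2\,D^3f(m+t\gamma l_j)[l_j,l_j,l_j]\,dt.
\end{aligned}\tag{A.6}$$

Together with (A.5), these give

$$\|Z\|_F\le K\lambda,\qquad \|E\|_F\le K\varepsilon\lambda,\qquad \|\Pi\|_F\le\|Z\|_F^2\le K\lambda^2.$$

Since $\|J\|\le K$ and $|f(m)|\le K/\varepsilon$, we obtain (A.2).

For any $v$, the matrix $D^2f[v,\cdot]$ has operator norm at most $\varepsilon|v|$ and Frobenius norm at most $\lambda|v|$. So $\|Dg(m)-A\|\le\varepsilon|m|$ and $\|Dg(m)-A\|_F\le\lambda|m|$. This proves (A.3).

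Now let a dot denote the derivative in a direction with $\|\dot z\|_*=1$. The matrix $X=L^{-1}\dot L$ is lower triangular, and $X+X^T=L^{-1}\dot{\widehat C}L^{-T}$. Hence $\|X\|_F\le\|X+X^T\|_F\le K$, and $\|\dot L\|_F\le K$. Differentiating (A.6) gives

$$|\dot Z_j|\le K\big(\varepsilon^2|Ql_j|+\varepsilon|\dot l_j|\big),\qquad 
|(\dot EL+E\dot L)_j|\le K\big(\varepsilon^3|Ql_j|+\varepsilon^2|\dot l_j|\big).$$

Summing squares over $j$, we find

$$\|\dot Z\|_F\le K\varepsilon,\qquad \|\dot E\|_F\le K\varepsilon\lambda,\qquad \|\dot\Pi\|_F\le2\|Z\|\,\|\dot Z\|_F\le K\varepsilon\lambda.$$

It follows that $\|\dot J\|\le K\varepsilon$ and $\|\dot J\|_F\le K\lambda$. The product rule in (2.2) now gives $\|\dot F\|_F\le K\lambda$ and

$$|\dot e|\le\frac K\varepsilon\big(\|\dot E\|+\|\dot J\|\,\|\Pi\|+\|\dot\Pi\|\big)+K\big(\|E\|+\|\Pi\|\big)\le K\lambda.$$

Integrating along a segment in $\mathcal D$ proves (A.4). ∎

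### A.2. Convergence of the Iteration

*An invariant set.* By (3.3) and the conditions on $h$, both $\|I-hH\|$ and $1-h$ are at most $1-\beta^2$. Let

$$\mathcal U=\{|m|\le\rho^2/\varepsilon,\ \ \|P-I\|\le\rho\}\subset\mathcal D.$$

We first choose $\rho$ small in terms of $\beta$, and then $\lambda$ small in terms of $\rho$. For $z\in\mathcal U$, (2.2) and (A.3) give

$$\|P_+-I\|\le(1-h)\|P-I\|+Kh(\varepsilon|m|+\lambda^2)\le\rho.\tag{A.7}$$

By (A.1), any average $\bar H$ of $D^2V$ over a segment in $\{|x|\le\rho^2/\varepsilon\}$ satisfies

$$\|I-hP_+^{-1}\bar H\|\le1-\beta^2+K\rho.\tag{A.8}$$

Since $\nabla V(0)=0$, this bound and (A.2) imply

$$|m_+|\le q|m|+K\lambda^2/\varepsilon\le\rho^2/\varepsilon.\tag{A.9}$$

The iteration thus maps the compact convex set $\mathcal U$ continuously into itself. Brouwer's theorem gives a stationary point $z_\infty\in\mathcal U$.

*Attraction.* At this point $\nabla V(m_\infty)+e(z_\infty)=0$. For $z\in\mathcal U$, let $\bar H$ be the average of $D^2V$ between $m_\infty$ and $m$. Then

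$$\begin{aligned}
m_+-m_\infty&=(I-hP_+^{-1}\bar H)(m-m_\infty)-hP_+^{-1}\big(e(z)-e(z_\infty)\big),\\
P_+-P_\infty&=(1-h)(P-P_\infty)+h\big(F(z)-F(z_\infty)\big).
\end{aligned}$$

By (A.4) and (A.8),

$$\|z_+-z_\infty\|_*\le(1-\beta^2+K\rho+K\lambda)\|z-z_\infty\|_*\le q\|z-z_\infty\|_*.$$

So $z_\infty$ attracts all of $\mathcal U$ at the rate $q$.

*Entry into $\mathcal U$.* Choose $n_0$ with $(1-\beta)^{n_0}/\beta\le\rho/2$. We always have $P_+\succeq(1-h)P$. As long as $z_0,\dots,z_{n-1}\in\mathcal D$, it follows that

$$\varepsilon|m_n|\le K(\varepsilon|m_{n-1}|+\lambda^2),\qquad 
\|P_n-I-(1-h)^n(P_0-I)\|\le K\max_{k<n}(\varepsilon|m_k|+\lambda^2).$$

The matrix $I+(1-h)^n(P_0-I)$ has spectrum in $[\beta,1/\beta]$. For $c$ small, induction shows that $z_n\in\mathcal D$ for $n\le n_0$, and that $z_{n_0}\in\mathcal U$.

Finally, iterate (A.9) and then (A.7), using $1-h\le1-\beta<q$. For all $n$ we obtain

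$$|m_n|\le K(\varepsilon d+q^n/\varepsilon),\qquad \|C_n-I\|\le K(\lambda^2+q^n).\tag{A.10}$$

### A.3. Posterior Moments

We use two standard inequalities [17]. If a probability density $\nu\propto e^{-U}$ satisfies $D^2U\succeq\kappa I$, then

$$\operatorname{Var}_\nu\varphi\le\frac1\kappa\,\mathbb E_\nu|\nabla\varphi|^2,\qquad 
\operatorname{KL}(\nu'\|\nu)\le\frac1{2\kappa}\,\mathbb E_{\nu'}\Big|\nabla\log\frac{\nu'}{\nu}\Big|^2.\tag{A.11}$$

The first one bounds the gap in the Cramér–Rao inequality.

**Lemma A.2.** Let $U$ be $C^2$ with bounded Hessian and $D^2U\succeq\kappa I$. Let $\nu\propto e^{-U}$ have covariance $C_\nu$, and put $\bar H=\mathbb E_\nu D^2U$. For every constant matrix $H'$,

$$0\preceq C_\nu-\bar H^{-1}\preceq\kappa^{-3}\,\mathbb E_\nu\|D^2U-H'\|^2\,I.$$

*Proof.* Let $\mu$ be the mean of $\nu$, and put $\zeta(x)=\nabla U(x)-\bar H(x-\mu)$. Integration by parts gives

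$$\mathbb E\nabla U=0,\qquad \mathbb E[\nabla U(x-\mu)^T]=I,\qquad \mathbb E[\nabla U\nabla U^T]=\bar H.$$

Hence $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^T=\bar H(C_\nu-\bar H^{-1})\bar H$. For a unit vector $u$, (A.11) gives

$$\kappa\,\mathbb E(u\cdot\zeta)^2\le\mathbb E|(D^2U-\bar H)u|^2\le\mathbb E|(D^2U-H')u|^2.$$

The claim follows from $\|\bar H^{-1}\|\le1/\kappa$. ∎

*A convex modification.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $0<a\le1/2$, put

$$W(x)=\chi(\varepsilon^2|Qx|^2/a^2)\big(V(x)-\tfrac12x^THx\big),\qquad U(x)=\tfrac12x^THx+W(x).$$

The $j$-th derivative of the cutoff has $Q$-norm at most $K(\varepsilon/a)^j$, and $|Qx|\le\sqrt2a/\varepsilon$ on its support. By (A.1), Taylor's formula and the product rule,

$$\|D^kW(x)\|_Q\le K\varepsilon|Qx|^{3-k}\quad(k\le3),\qquad \|D^2W\|_Q\le Ka,\qquad \|D^4W\|_Q\le K\varepsilon^2/a,\tag{A.12}$$

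with $K$ independent of $a$. Fix $a=a(\beta)$ so that $\|D^2W\|_Q\le\beta/2$. By (3.3),

$$\tfrac\beta2I\preceq I-(1-\tfrac\beta2)Q^2\preceq D^2U\preceq I+KQ^2.\tag{A.13}$$

Let $\nu\propto e^{-U}$ have mean $\mu$. From $\mathbb E_\nu\nabla U=0$ we get $\mu=-H^{-1}\mathbb E_\nu\nabla W$. Since $|\nabla W(x)|\le\frac\beta2|Qx|$, this gives $|\mu|\le\frac12\mathbb E_\nu|Qx|$. By (A.11),

$$\mathbb E_\nu|Qx|^2=\operatorname{tr}(QC_\nu Q)+|Q\mu|^2\le2d/\beta+\tfrac14\mathbb E_\nu|Qx|^2.$$

Thus $\mathbb E_\nu|Qx|^2\le Kd$. Now (A.12) yields $|\mu|\le K\varepsilon d$ and $\mathbb E_\nu\|D^2W\|^2\le K\lambda^2$. Expanding $D^2W$ about $0$ gives

$$\|\mathbb E_\nu D^2W\|\le\|D^3W(0)[\mu,\cdot,\cdot]\|+K\varepsilon^2\,\mathbb E_\nu|Qx|^2\le K\lambda^2.$$

Lemma A.2 with $H'=H$ therefore gives $\|C_\nu-H^{-1}\|\le K\lambda^2$.

*The tails.* The functions $U$ and $V$ agree outside $\mathcal T=\{|Qx|>a/\varepsilon\}$. By (A.13), both satisfy (3.2) with $\beta/2$ in place of $\beta$.

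Put $p=\beta/(8\varepsilon^2)$. Let $\tau$ be a Gamma variable with shape $p$ and scale $2\varepsilon^2$, so that $\mathbb Ee^{-\tau t/2}=(1+\varepsilon^2t)^{-p}$. On $\mathcal T$,

$$e^{-U(x)}+e^{-V(x)}\le2(1+a^2)^{-p}\,\mathbb E\exp\big(-\tfrac12x^T(I-Q^2+\tau Q^2)x\big).$$

Put $\tau_-=\min\{\tau,1\}$. For $t\in[0,1]$ we have $1-t+\tau t\ge\tau_-^t$. So the matrix in the exponent has determinant at least $\tau_-^d$ and eigenvalues at least $\tau_-$. With $k=d/2+1$, log-convexity of the Gamma function gives

$$\mathbb E\tau^{-k}=(2\varepsilon^2)^{-k}\,\frac{\Gamma(p-k)}{\Gamma(p)}\le\big(2\varepsilon^2(p-k-1)\big)^{-k}\le(8/\beta)^k.$$

Also, (A.13) gives $\int e^{-U}\ge(2\pi)^{N/2}e^{-Kd}$. For every unit vector $u$, and for $\varepsilon^2d$ small, we conclude that

$$\frac{\int_{\mathcal T}(1+(u\cdot x)^2)(e^{-U}+e^{-V})\,dx}{\int e^{-U}dx}\le K^d(1+a^2)^{-p}\le K\varepsilon^4.$$

In particular, $\operatorname{TV}(\pi,\nu)\le K\varepsilon^4$. Since $\mathbb E_\nu(u\cdot x)^2\le K/\varepsilon^2$, the means of $u\cdot x$ under $\pi$ and $\nu$ differ by at most $K\varepsilon^3$. Its variances differ by at most $K\varepsilon^2$. Hence

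$$|m_{\rm post}|\le K\varepsilon d,\qquad \|C_{\rm post}-H^{-1}\|\le K\lambda^2.\tag{A.14}$$

Since $I-H^{-1}=H^{-1}S$, the bounds (A.10) and (A.14) prove (3.4).

*Total variation.* Let $\nu'=\mathcal N(0,H^{-1})$. By (A.11) and (A.12),

$$\operatorname{KL}(\nu'\|\nu)\le K\varepsilon^2\,\mathbb E_{\nu'}|Qx|^4\le K\varepsilon^2d^2.$$

By (A.3), $\|P_\infty-I\|_F=\|F(z_\infty)\|_F\le K\varepsilon d$. The formula for the divergence between Gaussians then gives

$$\operatorname{KL}\big(\mathcal N(m_\infty,C_\infty)\|\nu'\big)\le K\big(|m_\infty|^2+\|P_\infty-H\|_F^2\big)\le K(\varepsilon d+\|S\|_F)^2.$$

Pinsker's inequality and the triangle inequality complete the proof. ∎

## Appendix B. Proof of Theorem 3.4

Take $h_0\le1/2$. Within distance $1/\varepsilon$ of $\mathcal S$, the hypotheses give $|g|\le2/(\beta\varepsilon)$, $|\nabla V|\le K/\varepsilon$ and $\|D^2V\|\le K$.

Suppose that $m\in\mathcal S$ and that $P$ has spectrum in $[\beta^2/2,2/\beta^2]$. The proof of (A.2) applies, with constants independent of $h$. So $I+F$ has spectrum in the same interval, and by (2.2) so does $P_+$.

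If also $|e|\le\beta^4|\nabla V(m)|/8$, the step $v=m_+-m$ satisfies

$$\nabla V(m)\cdot v\le-\tfrac14h\beta^2|\nabla V(m)|^2,\qquad |v|\le Kh|\nabla V(m)|.$$

For $h_0$ small we have $|v|<1/\varepsilon$, and Taylor's formula gives

$$V(m_+)\le V(m)-\tfrac18h\beta^2|\nabla V(m)|^2.\tag{B.1}$$

By (3.3), we may also assume $h_0\|H\|\le1$.

Fix $h\le h_0$. Theorem 3.2 applies with $\beta'=\min\{\beta^2/2,h\}$ in place of $\beta$. Let $c'$ be its smallness constant.

If $m\in\mathcal S$ and $|m|>c'/\varepsilon$, then $|\nabla V(m)|\ge\beta c'/\varepsilon$. By (A.2), the condition on $e$ then holds for small $\lambda$. So (B.1) keeps the next mean in $\mathcal S$ and decreases $V$ by at least $h\beta^4c'^2/(8\varepsilon^2)$.

Since $0\le V\le1/(2\beta^2\varepsilon^2)$ on $\mathcal S$, the number of such steps is bounded in terms of $\beta$ and $h$. During these steps, $|m_n|\le|\nabla V(m_n)|/\beta\le K/\varepsilon$ and $\|C_n\|\le K$. Afterwards the iterate is an admissible starting point for Theorem 3.2. Enlarging $K$ gives (3.4) for all $n$. ∎

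## Appendix C. Proof of Theorem 3.5

Put $w(x)=g(x)-g(0)-Ax$. It lies in the data block, and $|w|\le\min\{|Qx|/6,\ \varepsilon|Qx|^2/2\}$. Hence

$$V(x)=\tfrac12|Ax+w|^2+f(0)\cdot w\ge\tfrac12|x|^2-\big(\tfrac16+\tfrac1{16}\big)|Qx|^2.$$

This implies (3.2) with $\beta=1/2$. Also $\|H\|\le9/8$, so the hypotheses of Theorem 3.2 hold. It remains to show that every trajectory reaches an admissible starting point for that theorem. All iterates are defined, because (2.2) preserves $P\succ0$.

*The weighted trace of the covariance.* We have

$$|Y_j-Al_j|^2+|Z_j|^2=\frac1{2\gamma^2}\sum_\pm|\Delta_j^\pm\mp\gamma Al_j|^2\le\frac{|Ql_j|^2}{36}.$$

Taking $T=A^T$ in (2.3) gives $\operatorname{tr}(QC_+Q)\le\frac1{18}\operatorname{tr}(QCQ)+2d$. Eventually, therefore, $\operatorname{tr}(QC_nQ)\le3d$.

*The norm of the covariance.* Use the same identity with $Dg(m)$ in place of $A$. By (3.1) and $\gamma\le2$, from then on

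$$\|EL\|_F^2+\|Z\|_F^2\le\varepsilon^2\sum_j|Ql_j|^4\le12\lambda^2\|C\|.$$

Take $T$ in (2.3) to be the pseudoinverse of $Dg(m)$. It is a left inverse of norm at most $6/5$, so

$$\|C_+\|\le\tfrac{36}{25}\big(2+12\lambda^2\|C\|\big).$$

For small $\lambda$, eventually $\|C_n\|\le3$, and then $\|EL\|,\|Z\|\le6\lambda$.

*The precision.* Now $E^TE\preceq36\lambda^2\widehat C^{-1}=18\lambda^2P$. Thus

$$P_+\preceq\tfrac12P+\tfrac12J^TJ\preceq\big(\tfrac12+18\lambda^2\big)P+\tfrac{49}{36}I.$$

Eventually $\|P_n\|\le3$, and hence $\|E\|+\|\Pi\|\le K\lambda$. It follows that $P_+=\frac12(P+Dg^TDg)+\mathcal O(\lambda)$. So the spectrum of $P_n$ eventually lies in

$$\big[\tfrac{25}{36}-K\lambda,\ \tfrac{49}{36}+K\lambda\big]\subset\big[\tfrac12,2\big].$$

*The mean.* With $Dg=Dg(m)$,

$$\nabla V(m)-m=(Dg-A)^TAm+Dg^Tw(m)+(Dg-A)^Tf(0).$$

The norm of this vector is at most $(\frac16+\frac7{36}+\frac18)|m|=\frac{35}{72}|m|$. Also $|e|\le K\lambda|f(m)|\le K\lambda(|m|+1/\varepsilon)$. By (2.2),

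$$|m_+|\le\Big(\frac{31}{49}+\frac{18}{25}\cdot\frac{35}{72}+K\lambda\Big)|m|+\frac{K\lambda}\varepsilon\le0.99\,|m|+\frac{K\lambda}\varepsilon.$$

Therefore $\limsup_n\varepsilon|m_n|\le K\lambda$. For small $\lambda$, Theorem 3.2 applies from some iterate onward. ∎

## Appendix D. Proofs of Corollary 3.6 and Proposition 3.7

Constants here may depend on the fixed problem and on $\bar C_0$ and $h$, but not on $\sigma$.

*Proof of Corollary 3.6.* We have $L_*=\sigma\bar L$, $g(x)=\sigma^{-1}\bar g(\sigma x)$ and $V(x)=\sigma^{-2}\bar V(\sigma x)$, where $\bar L$, $\bar g$ and $\bar V$ do not depend on $\sigma$. Thus (3.1) holds with $Q=I$ and $\varepsilon=K_0\sigma$, for a large constant $K_0$.

The ratio $\bar V(v)/\log(1+K_0^2|v|^2)$ is positive and continuous for $v\ne0$. It has positive lower limits at $0$ and at infinity, so it is bounded below by a positive constant. Assumption 3.1 therefore holds with some $\beta$ independent of $\sigma$. After decreasing $\beta$ to accommodate $h$ and $\bar C_0$, Theorem 3.2 gives item 1.

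For item 2, the sublevel set is compact and independent of $\sigma$ in the variable $v=\sigma x$. On it, $|\nabla\bar V(v)|/|v|$ is bounded below by a positive constant. On a small neighborhood of it, $D\bar g$ is uniformly injective and the derivatives of $\bar g$ up to order four are bounded. Enlarge $K_0$, and then decrease $\beta$, independently of $h$. Theorem 3.4 now applies.

For item 3, choose $\beta$ so that the stationary points in question lie in $\mathcal D$ for small $\sigma$. Lemma A.1 does not use the condition on $h\|H\|$. At these points $\varepsilon|m|\to0$, $P-I=F\to0$ and $\nabla V+e=0$. By (A.4), the Jacobian of (2.2) converges to the map

$$(\dot m,\dot P)\mapsto\big((I-hH)\dot m,\ (1-h)\dot P\big).$$

This map has spectral radius greater than one. Since the dimension is fixed, so does the Jacobian for small $\sigma$.

For item 4, let $\phi_\sigma$ be the perturbed misfit. It converges to $\phi$ in $C^4$ near $\theta_*$, and $|\sqrt{\phi_\sigma}-\sqrt\phi|\le K\sigma$ everywhere. For small $\sigma$, it is uniformly strongly convex on a fixed ball about $\theta_*$ and is at least $\phi/2$ outside that ball. Its minimum is $\mathcal O(\sigma^2)$. So its minimizer is unique and tends to $\theta_*$, and the constants above can be chosen uniformly. Finally, $|f(0)|\le|\Sigma^{-1/2}\xi|$ by minimality. By (3.3), $\|S\|=\mathcal O(\sigma)$, and (3.4) gives the claim. ∎

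*Proof of Proposition 3.7.* In normalized coordinates, $g(0)=0$ and $\|Dg(x)-A\|\le K(\sigma|x|)^\alpha$ for $|x|\le c/\sigma$. Choose $\beta\le1/2$ so that $P_0$ has spectrum in $[\beta,1/\beta]$, and put $\omega=\sigma^\alpha(1+|m|)^\alpha$.

While $P$ has spectrum in this interval and $\omega$ is small, we have $\|J-A\|+\|Z\|\le K\omega$ and $|g(m)-Am|\le K\omega|m|$. Since $\nabla V+e=J^T(I-\Pi)g(m)$, (2.2) becomes

$$P_+=\tfrac12(P+I)+\mathcal O(\omega),\qquad m_+=\big(I-(P+I)^{-1}\big)m+\mathcal O(\omega|m|).$$

Here $\|I-(P+I)^{-1}\|\le1/(1+\beta)$. If $\sigma$ and $\sigma|m_0|$ are small, induction shows that the spectral interval is preserved and that $|m_n|$ decreases geometrically. Consequently $\limsup_n\|C_n-I\|\le K\sigma^\alpha$.

After decreasing $c$, on $\{|x|\le c/\sigma\}$ we have

$$\big|V(x)-\tfrac12|x|^2\big|\le K\sigma^\alpha|x|^{2+\alpha}\le\tfrac14|x|^2.$$

Hence $|e^{-V}-e^{-|x|^2/2}|\le K\sigma^\alpha|x|^{2+\alpha}e^{-|x|^2/4}$ on that set. The compactness argument above gives $V(x)\ge c\sigma^{-2}\log(1+\sigma^2|x|^2)$ everywhere. So the complement contributes an exponentially small amount to the moments of order at most two.

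Thus $|m_{\rm post}|+\|C_{\rm post}-I\|\le K\sigma^\alpha$. Returning to the variable $\theta$ proves the result. ∎

## Appendix E. Proof of Theorem 3.9

We construct problems whose posterior covariance determines a hidden matrix, while each evaluation reveals only one linear functional of that matrix. Gaussian conditioning followed by a small-ball estimate is a standard method for query lower bounds; see, for example, [16]. All constants here are absolute, and $\lambda^2=\varepsilon^2N$.

*The problems.* For a symmetric traceless matrix $B$, put $M=2I+B$. With the cutoff $\chi$ from Appendix A.3, define

$$\psi(x)=\tfrac12t\varepsilon\,\chi(\varepsilon^2|x|^2)\,x^TMx,\qquad \mathcal G_B(x)=\big(x,\ s/\varepsilon+\psi(x)\big),$$

where $t>0$ is a small constant. Suppose $\|B\|\le1$. Then $\psi\ge0$ and $\|D^k\psi\|\le Kt\varepsilon^{k-1}$ for $0\le k\le4$. Moreover,

$$V=\tfrac12|x|^2+s\psi/\varepsilon+\tfrac12\psi^2\ge\tfrac12|x|^2,\qquad S=stM.$$

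Fix $t$ so small that $\mathcal G_B\in\mathcal P(N,\varepsilon,s)$ and $\frac12I\preceq D^2V\preceq\frac32I$ everywhere.

*Their covariances.* The posterior is even, so its mean is zero. Lemma A.2 and (A.11) give $\frac23I\preceq C_{\rm post}\preceq2I$ and $\mathbb E_\pi|x|^4\le KN^2$. The cutoff acts only where $\varepsilon|x|\ge1$. Hence, in operator norm,

$$D^2V(x)=I+stM+t^2\varepsilon^2\big(\tfrac12(x^TMx)M+Mxx^TM\big)+\mathcal O(\varepsilon^4|x|^4),$$

and $\|D^2V(x)-H\|\le K\varepsilon^2|x|^2$. Take expectations and apply Lemma A.2 with $H'=H$. This gives

$$C_{\rm post}^{-1}=I+bM+\mathcal O(\varepsilon^2+\lambda^4),\qquad 
b=st+\tfrac12t^2\varepsilon^2\operatorname{tr}(MC_{\rm post})\ge\frac{s+\lambda^2}K.$$

If $\|\widetilde C-C_{\rm post}\|\le\delta(s+\lambda^2)$ with $\delta$ small, it follows that

$$\widetilde C^{-1}-I=b\big(M+\mathcal O(\delta+N^{-1}+\lambda^2)\big).$$

Define

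$$\widetilde B=\frac{2N(\widetilde C^{-1}-I)}{\operatorname{tr}(\widetilde C^{-1}-I)}-2I,$$

and set $\widetilde B=0$ when this expression is undefined. Since $\operatorname{tr}M=2N$, an estimate $\widetilde C$ of the above accuracy yields

$$\|\widetilde B-B\|\le K(\delta+N^{-1}+\lambda^2).\tag{E.1}$$

*The information in the evaluations.* Let $B=\kappa\,\Xi/\sqrt N$, where $\Xi$ is standard Gaussian on the space of symmetric traceless matrices with the Frobenius inner product. The standard bound $\mathbb E\|\Xi\|\le K\sqrt N$ lets us fix $\kappa>0$ with $\mathbb P(\|B\|\le1)\ge0.9$. The map $\mathcal G_B$ is defined for every $B$, so we can run the method on it.

Condition on the random seed of the method. After each query $x_i$, reveal $x_i^TBx_i$, which determines the answer. Each new linear functional of $B$ is determined by the earlier revealed values. By induction, the component of $B$ orthogonal to the queried functionals retains its centered isotropic Gaussian law, conditionally on these values.

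At the end, this component lies in a space of dimension

$$k\ge\tfrac12N(N+1)-1-\tfrac14N^2\ge\tfrac14N^2.$$

Among balls of a given radius, the centered ball has the largest Gaussian measure. For large $k$, a standard Gaussian in $\mathbb R^k$ has norm at least $\sqrt k/2$ with probability at least $0.9$. Hence, with probability at least $0.9$,

$$\|\widetilde B-B\|\ge N^{-1/2}\|\widetilde B-B\|_F\ge\kappa/4.$$

Choose $\delta$, $c$ and $1/N_0$ so small that the right side of (E.1) is less than $\kappa/4$. With probability at least $0.8$, we then have both $\|B\|\le1$ and $\|\widetilde C-C_{\rm post}\|>\delta(s+\lambda^2)$. By averaging, some fixed $B$ with $\|B\|\le1$ gives this error with probability at least $3/4$ over the seed. ∎
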